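# Integrating High-Dimensional Functions up to the Hardness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the potentials of a large-degree graphical model on $[0,1]^n$ may vary before its integral becomes hard to approximate. Suppose that hyper-edges have at most $r$ vertices, the maximum degree $\Delta$ is large, two vertices share $o(\Delta)$ edges, and each potential varies by a factor of at most $1+\alpha/\Delta$. We find a sharp threshold $\alpha_r$. Below it, the Glauber dynamics mixes in $O(n\log n)$ steps and gives a randomized polynomial time approximation scheme. Above it, approximation within an exponential factor is NP-hard. The threshold is the best constant in a moment inequality for independent random variables. It equals $2$ for $r=2$ and $r=3$, is smaller for $r=4$, and tends to a limit between $\sqrt2$ and $2\mathrm e/3$. For every $r\ge3$ it lies strictly beyond the threshold for correlation decay, which we compute in closed form. The latter turns out to be the computational threshold for the larger class of Hamming-Lipschitz potentials.

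## 1 Introduction

This paper concerns the approximation of $\int_{[0,1]^n}f\,d\lambda$, where $\lambda$ is the Lebesgue measure and $f$ is a product of positive potentials attached to the edges of a hypergraph. Let $\Delta$ bound the degrees and $r$ the edge sizes, and suppose each potential varies by a factor of at most $1+\alpha/\Delta$. Gamarnik and Smedira [12] used correlation decay to approximate such integrals deterministically when $\alpha$ is about $1/(2\eta)$, where $\eta$ bounds the number of neighbors of a vertex. They expected that this assumption could be relaxed, and asked about the Glauber dynamics and log-Sobolev inequalities. We ask for the exact value of $\alpha$ at which integration becomes hard, and how it depends on the size of the edges.

For graphs the answer is essentially known. Dobrushin's condition holds for $\alpha<2/(r-1)$ [15], and the antiferromagnetic Ising model is hard once the ratio exceeds $\Delta/(\Delta-2)$ [11, 16]. When $r=2$ and $\Delta$ is large, these bounds meet at $\alpha=2$. For hypergraphs they leave a gap. For large $r$, the best algorithm we know of is Barvinok's [4], which works for $\alpha<1/(3\sqrt{r-1})$. It needs only the weaker, Hamming-Lipschitz assumption that changing *one coordinate* changes a potential by a factor of at most $1+\alpha/\Delta$.

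We close the gap, under both assumptions, for hypergraphs of large degree in which two vertices share a small fraction of their edges. This includes all linear hypergraphs of large degree. Under the ratio assumption of [12], the threshold is the largest $\alpha_r$ such that
$$\alpha_r\,\mathbb E\Big|\sum_{i<j}X_iX_j\Big|\le\sum_i\mathbb EX_i^2\tag{1}$$
for all independent mean-zero random variables $X_1,\dots,X_r$. In particular, the threshold stays above $\sqrt2$ for every $r$. Edges of size three have the same threshold as edges of size two, while edges of size four have a smaller one.

Correlation decay on trees ends at a different point, $\beta_r\sim\sqrt{2\pi/r}$. For $r=3$ it fails above $27/16$, although integration remains tractable up to $2$. Under Barvinok's assumption, by contrast, the computational threshold is exactly $\beta_r$. Tractability without strong spatial mixing was known for particular models, such as hypergraph independent sets [6].

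Our main tool is that strong concavity of the naive mean-field functional implies tensorization of variance and entropy. We show that a Poincaré inequality with any constant yields a covariance bound that does not involve this constant. The covariance bound in turn preserves the Poincaré inequality as the potentials are switched on. Arguments that alternate between spectral gap and covariance bounds appear in [1, 3], under smallness assumptions with unspecified constants. The switching step is a discrete form of the edge-tilting scheme of Chen, Ju, Miao, Yin and Zhang [7], within the localization framework of [8]. A free energy criterion for log-Sobolev inequalities in mean-field systems with pair interactions was given in [5]. Our hardness proof joins bistable gadgets by weak antiferromagnetic couplings, following Galanis, Kalavasis and Kandiros [10].

Unlike the algorithms of [4, 12], ours is randomized, and it does not cover small degrees or heavily overlapping edges. We also do not have a closed form for $\alpha_r$ when $r\ge4$. We conjecture that $\alpha_r\to2\mathrm e/3$. This value comes from a Poisson variable of mean one, as do related constants in Poisson approximation [14].

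Section 2 states the results. Section 3 treats a single edge and computes the constants, and Section 4 locates the threshold for correlation decay. Section 5 proves tensorization, which Section 6 turns into an algorithm. Section 7 gives the reduction and completes the proofs of the main theorems.

## 2 Model and the results

Fix $r\ge2$. Let $G=(V,E)$ be a hypergraph on $n$ vertices with degrees at most $\Delta$, whose edges are nonempty and have size at most $r$. Repeated edges are allowed. We call $G$ *$\delta$-diffuse* if any two distinct vertices lie in at most $\delta\Delta$ common edges. A *linear* hypergraph, in which they lie in at most one, is $1/\Delta$-diffuse. Given positive Borel functions $\Phi_e$, put
$$f(y)=\prod_{e\in E}\Phi_e(y_e),\qquad Z=\int_{[0,1]^V}f\,d\lambda,\qquad d\mu=\frac fZ\,d\lambda .$$
We consider the ratio condition and the weaker Lipschitz condition
$$c_e\le\Phi_e\le(1+\alpha/\Delta)c_e\quad\text{for some }c_e>0,\tag{R}$$
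$$\Phi_e(y)\le(1+\alpha/\Delta)\Phi_e(y')\quad\text{whenever }y,y'\text{ differ in one coordinate}.\tag{L}$$

Let $d(s,t)$ be either $(s-t)^2$ or $s\log(s/t)-s+t$. Then $\mathcal V_\mu(F)=\mathbb E_\mu d(F,\mathbb E_\mu F)$ is the variance or the entropy of $F$. We say that $\mu$ *tensorizes* this quantity with constant $P$ if
$$\mathcal V_\mu(F)\le P\sum_v\mathbb E_\mu d(F,F^{(v)})\tag{2}$$
for every $F$ and all functions $F^{(v)}$ not depending on $y_v$. The best choice is $F^{(v)}=\mathbb E_\mu[F\mid y_{-v}]$. Functions are taken bounded, and for entropy also bounded away from zero. The variance inequality extends to $L^2$ by approximation. Product measures satisfy both versions with $P=1$.

A step of the *Glauber dynamics* resamples a uniformly chosen coordinate from its conditional law. We charge unit cost for evaluating a potential, for real arithmetic including powers, and for drawing a uniform number. Throughout, $0<\varepsilon<1/2$ and $\alpha_r$ is defined by (1).

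**Theorem 1 (Main Result).** Consider potentials satisfying (R).

(a) If $\alpha<\alpha_r$, there are $\delta,C>0$, depending only on $r$ and $\alpha$, such that the following holds on every $\delta$-diffuse hypergraph. The measure $\mu$ tensorizes variance and entropy with constant $C$. From a uniform starting point, the Glauber dynamics is within $\varepsilon$ of $\mu$ in total variation after $Cn\log(n/\varepsilon)$ steps. An estimate with $|\tilde Z/Z-1|\le\varepsilon$ can be computed with probability at least $3/4$, in expected time $C\Delta n^2\varepsilon^{-2}\log(n/\varepsilon)$.

(b) If $\alpha>\alpha_r$, there is $c>0$ such that, for every sufficiently large fixed $\Delta$, approximating $Z$ within a factor $\mathrm e^{cn}$ is NP-hard on linear hypergraphs. This holds with just two potentials, both continuously differentiable and piecewise polynomial with rational data, satisfying $\Phi_e\ge1$ and $\|\nabla\Phi_e\|_2\le1$.

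Each one-coordinate conditional law is a bounded perturbation of the uniform law. Part (a) therefore also gives the log-Sobolev inequality $\operatorname{Ent}_\mu F^2\le C'\,\mathbb E_\mu\|\nabla F\|_2^2$, with $C'$ independent of $n$.

Our second constant is defined by
$$1/\beta_r=\max_{0\le p\le1}\mathbb E\,|\mathrm{Bin}(r-1,p)-(r-1)p|.$$

**Theorem 2 (Lipschitz Potentials).** Theorem 1 holds with (L) in place of (R) and $\beta_r$ in place of $\alpha_r$.

**Theorem 3 (The Constants).** The sequence $\alpha_r$ is non-increasing, and
$$\alpha_2=\alpha_3=2,\qquad\alpha_4\le\frac{27}{14},\qquad\alpha_r\ge\sqrt{\frac{2r}{r-1}},\qquad\lim_{r\to\infty}\alpha_r\le\frac{2\mathrm e}3 .$$
Moreover,
$$1/\beta_r=\max_{1\le k<r}2k\binom{r-1}k\Big(\frac kr\Big)^k\Big(1-\frac kr\Big)^{r-k}.$$
In particular $\beta_2=2$, $\beta_3=27/16$, $\beta_4=4/3$ and $\beta_r\sim\sqrt{2\pi/r}$. For all $r\ge3$ we have $\beta_r<\alpha_r$.

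A *hypertree* is a hypergraph whose incidence graph is a tree. Consider the total variation distance between the laws of its root under two assignments to the vertices at depth $t$. We say that *correlation decay* holds for $(\alpha,\Delta)$ if this distance tends to zero as $t\to\infty$, uniformly over hypertrees, assignments, and potentials satisfying (R).

**Theorem 4 (Correlation Decay).** If $\alpha<\beta_r$, correlation decay holds for every $\Delta$. If $\alpha>\beta_r$, it fails for all large $\Delta$.

## 3 Preliminary Results

Both constants arise from one quadratic form on a single edge. In this section we bound that form and then prove Theorem 3.

### 3.1 A Single Edge

Hoeffding [13] showed that, among sums of a given number of independent Bernoulli variables with a given total mean, the binomial maximizes the expectation of every convex function. A variable in $[0,1]$ is dominated in the same sense by the Bernoulli variable with its mean. Hence any $r-1$ or fewer independent variables $W_j$, each ranging in an interval of length one, satisfy
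$$\mathbb E\Big|\sum_j(W_j-\mathbb EW_j)\Big|\le1/\beta_r.\tag{3}$$

**Lemma 5.** Let $m$ be a product probability measure on $[0,1]^r$, and let $g_i$ be a square-integrable, mean-zero function of the $i$th coordinate. Then
$$\sum_{i\ne j}\mathbb E_m[\phi g_ig_j]\le\kappa\sum_i\mathbb E_mg_i^2\tag{4}$$
holds in the following two cases:

(i) $0\le\phi\le1$ and $\kappa=1/\alpha_r$;

(ii) changing one coordinate changes $\phi$ by at most $1$, and $\kappa=1/\beta_r$.

In each case, any smaller $\kappa$ fails for some $\phi:\{0,1\}^r\to\{0,\dots,r\}$ of the same kind and some $g_i=w_i(\xi_i-p_i)$, where the coordinates $\xi_i$ are Bernoulli with means $p_i\in(0,1)$.

*Proof.* Each marginal $m_i$ is a mixture of measures with at most two atoms under which $g_i$ still has mean zero. To see this, use point masses on $\{g_i=0\}$, and give a pair with $g_i(s)>0>g_i(t)$ the weight $(g_i(s)-g_i(t))\,m_i(ds)m_i(dt)/\mathbb E(g_i)_+$. Both sides of (4) are affine in each $m_i$, so we may assume $g_i=w_i(\xi_i-p_i)$. The same reduction applies to (1). Write $q_i=1-p_i$.

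(i) The variable $Q=\sum_{i<j}g_ig_j$ has mean zero. Hence $2\mathbb E[\phi Q]\le2\mathbb EQ_+=\mathbb E|Q|$, with equality for $\phi=1\{Q>0\}$. This proves both claims.

(ii) Put $b_{ij}=\mathbb E[\phi(\xi_i-p_i)(\xi_j-p_j)]=p_iq_i\,\mathbb E[(\partial_i\phi)(\xi_j-p_j)]$, where the discrete derivative satisfies $|\partial_i\phi|\le1$. For a suitable choice of signs, (3) gives
$$\sum_{j\ne i}|b_{ij}|\le p_iq_i\,\mathbb E\Big|\sum_{j\ne i}\pm(\xi_j-p_j)\Big|\le p_iq_i/\beta_r .$$
By symmetry $\sum_{i\ne j}w_iw_jb_{ij}\le\sum_iw_i^2\sum_{j\ne i}|b_{ij}|$, which proves (4). Equality holds when $w_i=1$, every $p_i$ is a maximizer $p$ in the definition of $\beta_r$, and $\phi(\xi)=\text{const}+\sum_{0\le k<|\xi|}\operatorname{sgn}(k-(r-1)p)$. ∎

### 3.2 Computation of the Constants

*Proof of Theorem 3.* Write $Q=\sum_{i<j}X_iX_j$. Taking $X_r=0$ shows that $\alpha_r$ is non-increasing. The lower bound follows from
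$$(\mathbb E|Q|)^2\le\mathbb EQ^2=\sum_{i<j}\mathbb EX_i^2\,\mathbb EX_j^2\le\frac{r-1}{2r}\Big(\sum_i\mathbb EX_i^2\Big)^2 .$$
Two uniform signs attain it, so $\alpha_2=2$.

For $r=4$, take $X_i=3\xi_i-1$ with $p_i=1/3$. Then $Q$ takes the values $6,-3,-3,6,24$ with probabilities $\frac{16}{81},\frac{32}{81},\frac{24}{81},\frac8{81},\frac1{81}$. Thus $\mathbb E|Q|=336/81$ and $\sum\mathbb EX_i^2=8$, giving $\alpha_4\le27/14$.

For large $r$, take $X_i=\xi_i-1/r$ with $p_i=1/r$. Then $\sum\mathbb EX_i^2\to1$, and $Q=-1/2+o(1)$ when $|\xi|\in\{1,2\}$. This event has limiting probability $3/(2\mathrm e)$, so $\mathbb E|Q|=2\mathbb EQ_-\ge3/(2\mathrm e)-o(1)$.

We next prove $\alpha_3\ge2$. By the reduction in Lemma 5 and the case $r=2$, we may assume $X_i=w_i(\xi_i-p_i)$ with $w_i>0$. Let $\phi=1\{Q>0\}$, and write $\phi_i,\phi_{ij},\phi_{123}$ for the derivatives of its multilinear extension at $p$. Put $\sigma_i^2=p_iq_i$ and $\Pi=\sigma_1^2\sigma_2^2\sigma_3^2$. Let $M$ be the matrix with zero diagonal and entries $M_{ij}=2\sigma_i\sigma_j\phi_{ij}$. These are the second-order Fourier coefficients of $2\phi-1$, so $|M_{ij}|\le1$ and
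$$\mathbb E|Q|=\sum_{i<j}M_{ij}\|X_i\|_2\|X_j\|_2 .$$
We need $I-M$ to be positive semidefinite. Its principal minors of orders one and two are nonnegative. Parseval's identity gives
$$\sum_{i<j}M_{ij}^2+4\sum_i\sigma_i^2\phi_i^2+4\Pi\phi_{123}^2\le1 .$$
Since $\det(I-M)=1-\sum_{i<j}M_{ij}^2-16\Pi\phi_{12}\phi_{13}\phi_{23}$ and $\sigma_i^2\ge16\Pi$, it suffices to check that
$$4\phi_{12}\phi_{13}\phi_{23}\le\phi_{123}^2+16\sum_i\phi_i^2.\tag{5}$$

We have $Q>0$ at $000$ and $111$. If $Q>0$ at $110$, then $w_3p_3<w_1q_1$, and if $Q>0$ at $100$, then $w_1q_1<w_3p_3$. So if the support of $\phi$ contains a point of weight one and a point of weight two, they are complementary. The support is then $\{000,111,110,001\}$ up to relabeling, so $\phi_{13}=0$ and (5) holds. Otherwise, after negating all $X_i$ if necessary, the support consists of $000$, $111$ and $k$ points of weight two. In that case $\phi_{123}=-k$.

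- If $k=0$, then $\phi_{ij}=1$ and $0\le M_{ij}\le1/2$. Hence $I-M$ is diagonally dominant, and (5) is not needed.
- If $k=1$, we may take $\phi=q_1q_2q_3+p_1p_2$. The left side of (5) is $4(1+q_3)q_1q_2\le8|\phi_3|\le1+16\phi_3^2$.
- If $k=2$, we may take $\phi=p_3+q_1q_2(1-2p_3)$. The left side is $16q_1q_2(1-2p_3)\le16|\phi_1|\le4+16\phi_1^2$.
- If $k=3$, put $t_i=2-3p_i\in(-1,2)$ and $z_i=\prod_{j\ne i}t_j$. The left side is $4t_1t_2t_3$, and $\phi_i=(1-z_i)/3$. Unless all $t_i$ are positive, the left side is at most $8$. If they are, it is at most $\frac13\sum_i4z_i^{3/2}$ by the AM–GM inequality. Then (5) follows from $4z^{3/2}\le2z+2z^2\le9+\frac{16}3(z-1)^2$, where the last step is $10z^2-38z+43\ge0$.

Finally, for $B\sim\mathrm{Bin}(r-1,p)$, de Moivre's identity reads
$$\mathbb E[(B-\mathbb EB)1\{B\ge k\}]=k\binom{r-1}kp^k(1-p)^{r-k}.$$
Its maximum over $k$ is $\mathbb E|B-\mathbb EB|/2$, and for fixed $k$ it is largest at $p=k/r$. This gives the formula for $\beta_r$, and Stirling's formula gives the asymptotics. By (3), $\beta_r\le\beta_4<\sqrt2$ for $r\ge4$. ∎

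## 4 Correlation Decay

This section analyzes the recursion for marginals on a hypertree. Write $\operatorname{osc}h=\sup h-\inf h$.

*Proof of Theorem 4.* Let $m_v\propto\mathrm e^{h_v}$ be the law of $y_v$ in the subtree below $v$, given the assignment at depth $t$. Then
$$h_v(s)=\sum_{e\text{ below }v}\log\mathbb E\,\Phi_e(s,\cdot),$$
where the children $u\in e\setminus v$ are independent with laws $m_u$. Let $h'$ come from a second assignment, and suppose $\operatorname{osc}(h_u-h_u')\le\theta$ for every child $u$.

Interpolate linearly between $h_u'$ and $h_u$. The derivative of the term for $e$ is $\mathbb E[\Phi_eK]/\mathbb E\Phi_e$, where $K$ is the centered sum of the functions $h_u-h_u'$ over $u\in e\setminus v$. By (R) and (3), its absolute value is at most $\frac\alpha{2\Delta}\mathbb E|K|\le\frac{\alpha\theta}{2\Delta\beta_r}$. Hence $\operatorname{osc}(h_v-h_v')\le(\alpha/\beta_r)\theta$. At depth $t-1$ this oscillation is at most $2\alpha$, so it decays exponentially when $\alpha<\beta_r$.

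Now let $\alpha>\beta_r$, and let $p$ be a maximizer in the definition of $\beta_r$. Give each vertex $\Delta-1$ edges of size $r$ below it, and put $\xi_v=1\{y_v\le\pi\}$. Let $\Phi_e=1+\alpha/\Delta$ if the parent's $\xi_v$ equals $1\{\sum_{u\in e\setminus v}\xi_u>(r-1)p\}$, and $\Phi_e=1$ otherwise. If each child has $\xi_u=1$ with probability $x$, the log-odds of the parent are
$$\log\frac\pi{1-\pi}+(\Delta-1)\log\frac{\Delta+\alpha M(x)}{\Delta+\alpha(1-M(x))},\qquad M(x)=\mathbb P\big(\mathrm{Bin}(r-1,x)>(r-1)p\big).$$
Choose $\pi$ so that $x=p$ is a fixed point. In log-odds coordinates this map is increasing, and its derivative at the fixed point tends to $2\alpha p(1-p)M'(p)=\alpha/\beta_r>1$ as $\Delta\to\infty$. For large $\Delta$, the iterates started from $x=0$ and $x=1$ therefore stay on opposite sides of an interval around $p$. ∎

## 5 Tensorization

We now prove the criterion that takes the place of correlation decay. For $a>0$ and $\gamma,\delta\in(0,1]$, let $\mathcal C(a,\gamma,\delta)$ consist of the functions $H=\sum_e\phi_e(y_e)$ on $\delta$-diffuse hypergraphs such that $0\le\phi_e\le a/\Delta$ and
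$$\sum_e\sum_{u\ne v\in e}\mathbb E_m[\phi_eg_ug_v]\le(1-\gamma)\sum_v\mathbb E_mg_v^2\tag{6}$$
for every product probability measure $m$ and all mean-zero $g_v\in L^2(m_v)$. Condition (6) expresses strong concavity of the mean-field functional $m\mapsto\mathbb E_mH-\mathrm{KL}(m\|\lambda)$ in the marginals of $m$.

Note that $0\le H\le an$. The class is closed under multiplication by $t\in[0,1]$. It is also closed under *pinning*, that is, fixing some coordinates and dropping the edges that become empty, because (6) allows point masses.

**Theorem 6.** For all $r,a,\gamma$ there are $\delta,C>0$ such that, for every $H\in\mathcal C(a,\gamma,\delta)$, the measure $\mu\propto\mathrm e^H\lambda$ tensorizes variance and entropy with constant $C$.

Below, unmarked expectations refer to $\mu$, and $F_e=\mathbb E[F\mid y_e]$. Put $h_v=\sum_{e\ni v}\phi_e\in[0,a]$. The conditional density of $y_v$ given all other coordinates lies in $[\mathrm e^{-a},\mathrm e^a]$. By averaging, the same holds given any subset of them.

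### 5.1 Fluctuations Around a Vertex

In this subsection and the next, assume that $H\in\mathcal C(a,\gamma,\delta)$ and that $\mu$ tensorizes variance with constant $P$. The letter $C$ denotes constants depending only on $r,a,P$. Define
$$\bar h_v(s)=\mathbb Eh_v(s,y_{-v}),\qquad m_v(ds)\propto\mathrm e^{\bar h_v(s)}ds,\qquad z_v(y)=h_v(y)-\bar h_v(y_v).$$
Let $m=\bigotimes m_v$ and $D_vF=F-\int F\,m_v(dy_v)$, and let $\|\cdot\|$ be the norm of $L^2(m)$.

The density bounds give $\mathbb E(D_vF)^2\le C\,\mathbb EF^2$. They also show that the $L^2$ norms under $\mu$, $m$ and $\lambda$ are comparable for functions of at most $r$ coordinates. We will use three further facts:
$$\operatorname{Var}F\le P\sum_v\mathbb E(D_vF)^2,\tag{7}$$
$$\mathbb E[\mathrm e^{-z_v}D_vF\mid y_{-v}]=0,\tag{8}$$
$$\mathbb EF\le\mathrm e^a\int_0^1\mathbb EF(s,y_{-v})\,ds\quad\text{for }F\ge0.\tag{9}$$
Here (7) is a case of (2), and (9) follows from the density bound. Identity (8) holds because $\mathrm e^{-z_v}$ times the conditional density of $y_v$ is proportional to the density of $m_v$.

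For $u\ne v$, put $b_{uv}=\frac a\Delta|\{e\ni u,v\}|$. Then $b_{uv}\le a\delta$ and $\sum_ub_{uv}\le ar$, and changing $y_u$ changes $z_v$ by at most $b_{uv}$. For each $s$, inequality (7) gives $\mathbb Ez_v(s,y_{-v})^2\le P\sum_ub_{uv}^2\le C\delta$. By (9), every function $g$ of $y_v$ therefore satisfies
$$\mathbb E[g^2z_v^2]\le C\delta\|g\|^2.\tag{10}$$

**Lemma 7.** For a vertex $u$ and any square-integrable functions $k_e(y_e)$,
$$\mathbb E\Big(\frac1\Delta\sum_{e\ni u}\big(k_e-\mathbb E_m[k_e\mid y_u]\big)\Big)^2\le\frac{C\delta}\Delta\sum_{e\ni u}\|k_e\|^2 .$$

*Proof.* Let $k$ depend on at most $r$ coordinates. Integrating them out one at a time writes $k-\mathbb E_mk$ as a sum of at most $r$ terms $D_vk'$ with $\|k'\|\le\|k\|$. By (8) and (10),
$$|\mathbb ED_vk'|=|\mathbb E[(1-\mathrm e^{-z_v})D_vk']|\le C\sqrt\delta\,\|k\| .$$
Hence $|\mathbb Ek-\mathbb E_mk|\le C\sqrt\delta\|k\|$.

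Now fix the argument $y_u=s$. Put $K_s=\frac1\Delta\sum_{e\ni u}k_e(s,\cdot)$ and $N_s=\frac1\Delta\sum_{e\ni u}\|k_e(s,\cdot)\|^2$. The previous bound gives $(\mathbb EK_s-\mathbb E_mK_s)^2\le C\delta N_s$. Each $v\ne u$ appears in at most $\delta\Delta$ terms of $K_s$, so (7) and Cauchy–Schwarz give $\operatorname{Var}K_s\le C\delta N_s$. Add these two bounds and apply (9). ∎

### 5.2 Bounding the Covariance

The constant $A$ in the next proposition does not depend on $P$. This is what will allow us to close the induction.

**Proposition 8.** Let $A=1+4\mathrm e^{(2r+3)a}/\gamma$. If $\delta$ is small enough in terms of $r,a,P$, then every $F$ satisfies
$$\frac1\Delta\sum_e\operatorname{Var}F_e\le A\operatorname{Var}F .$$

*Proof.* Let $\mathcal H$ be the Hilbert space of families $g=(g_v)$ of mean-zero functions $g_v\in L^2(m_v)$, with $\|g\|^2=\sum\|g_v\|^2$. Put $S_g=\sum g_v$. Define the self-adjoint operator $\Sigma$ by $\langle g,\Sigma g'\rangle=\operatorname{Cov}(S_g,S_{g'})$, and let $\Lambda=\|\Sigma\|$. By (7), $\Lambda\le C$. We first improve this to a bound free of $P$.

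Define a bounded operator $J$ on $\mathcal H$ by
$$(Jg)_u=\sum_{e\ni u}\sum_{v\in e\setminus u}\mathbb E_m[g_vD_u\phi_e\mid y_u].$$
Then $\langle g,Jg\rangle$ is the left side of (6). Let $T=\sum_vg_v\mathrm e^{-z_v}$. Since $D_vg_v=g_v$, identity (8) gives $\mathbb ET=0$ and
$$\operatorname{Cov}(S_g,T)=\sum_v\mathbb E[g_v^2\mathrm e^{-z_v}]\le\mathrm e^{3a}\|g\|^2.\tag{11}$$

We claim that $R=T-S_g+S_{Jg}$ has variance at most $C\delta\|g\|^2$. We compute
$$D_uR=D_u\big(g_u(\mathrm e^{-z_u}-1)\big)+\sum_{v\ne u}g_vD_u(\mathrm e^{-z_v}+z_v)-\Big(\sum_{v\ne u}g_vD_uz_v-(Jg)_u\Big).$$
By (7), it is enough to bound the second moment of each of the three terms, summed over $u$, by $C\delta\|g\|^2$.

For the first term this follows from (10). For the second, the derivative of $\mathrm e^{-z}+z$ is at most $C|z|$ in absolute value on $[-a,a]$. Hence $|D_u(\mathrm e^{-z_v}+z_v)|\le Cb_{uv}(|z_v|+\delta)$. By Cauchy–Schwarz and (10), the total is at most
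$$C\sum_{u\ne v}b_{uv}\,\mathbb E\big[g_v^2(|z_v|+\delta)^2\big]\le C\delta\|g\|^2 .$$
For the third, note that $D_uz_v=\sum_{e\ni u,v}D_u\phi_e$. Apply Lemma 7 with $k_e=\Delta\sum_{v\in e\setminus u}g_vD_u\phi_e$, for which $\|k_e\|^2\le C\sum_{v\in e}\|g_v\|^2$. Summing over $u$ proves the claim.

The claim and (11) give
$$\langle\Sigma g,(I-J)g\rangle=\operatorname{Cov}(S_g,T-R)\le(\mathrm e^{3a}+C\sqrt\delta)\|g\|^2 .$$
Take a sequence of unit vectors with $\|\Sigma g-\Lambda g\|\to0$. By (6), the left side is at least $\gamma\Lambda-o(1)$ along it. For small $\delta$ we conclude that $\Lambda\le2\mathrm e^{3a}/\gamma$.

Now assume $\mathbb EF=0$, and put $K=\frac1\Delta\sum_eF_e$ and $U=\frac1\Delta\sum_e\mathbb EF_e^2=\operatorname{Cov}(F,K)$. Let $g_u=\frac1\Delta\sum_{e\ni u}\mathbb E_m[D_uF_e\mid y_u]$. Lemma 7 with $k_e=D_uF_e$, followed by (7), gives $\operatorname{Var}(K-S_g)\le C\delta U$. The functions $\mathbb E_m[D_uF_e\mid y_u]$, for $u\in e$, are projections of $F_e$ onto mutually orthogonal subspaces of $L^2(m)$. Hence
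$$\|g\|^2\le\frac1\Delta\sum_e\|F_e\|^2\le\mathrm e^{2ar}U .$$
For small $\delta$, it follows that $\operatorname{Var}K\le2\Lambda\|g\|^2+C\delta U\le AU$. Thus $U^2\le AU\operatorname{Var}F$. ∎

### 5.3 Switching On the Potentials

Let $\mu_t\propto\mathrm e^{tH}\lambda$. For either choice of $d$, let $P(t)$ be the least constant for which (2) holds for $\mu_t$ and all its pinnings. Then $P(0)\le1$.

**Lemma 9.** Suppose that $\mu_t$ and each of its pinnings satisfy $\frac1\Delta\sum_e\mathcal V(F_e)\le A\mathcal V(F)$ for all $F$. Then, for $s>0$,
$$P(t+s)\le\exp\big(saA+(san)^2\big)P(t).$$

*Proof.* Let $\rho$ be one of these measures, and take all expectations under $\rho$. Put $c=\mathbb EF$ and $W=\sum_vd(F,F^{(v)})$. Both choices of $d$ satisfy
$$\mathbb E[d(F,c)\mid y_e]=\mathcal V_{\rho(\cdot\mid y_e)}(F)+d(F_e,c).$$
The measure $\rho(\cdot\mid y_e)$ is again a pinning, so the first term on the right is at most $P(t)\mathbb E[W\mid y_e]$. Using $0\le\phi_e\le a/\Delta$, we get
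$$\begin{aligned}\mathbb E[(1+sH)d(F,c)]&\le\mathcal V(F)+\frac{sa}\Delta\sum_e\mathcal V(F_e)+sP(t)\mathbb E[HW]\\&\le(1+saA)P(t)\,\mathbb E[(1+sH)W].\end{aligned}$$
Since $1+sH\le\mathrm e^{sH}\le\mathrm e^{(san)^2}(1+sH)$, we may replace $1+sH$ by $\mathrm e^{sH}$ on both sides at the cost of a factor $\mathrm e^{(san)^2}$. After normalization, $\mathrm e^{sH}\rho$ is the corresponding pinning $\rho'$ of $\mu_{t+s}$. The lemma follows because $\mathcal V_{\rho'}(F)\le\mathbb E_{\rho'}d(F,c)$. ∎

*Proof of Theorem 6 for variance.* Take $A$ from Proposition 8, put $P=\mathrm e^{aA+1}$, and choose $\delta$ for this $P$. Fix an integer $\ell\ge(an)^2$. We claim that $P(j/\ell)\le P^{j/\ell}$ for $0\le j\le\ell$. This is clear for $j=0$. If it holds for $j$, then Proposition 8 applies to $\mu_{j/\ell}$ and all its pinnings, and Lemma 9 with $s=1/\ell$ gives the claim for $j+1$. ∎

### 5.4 From Variance to Entropy

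Choose $\delta$ so that the variance statement holds on $\mathcal C(a+1,\gamma/2,\delta)$. Constants now depend only on $r,a,\gamma$.

**Lemma 10.** There is a constant $A'$ such that $\frac1\Delta\sum_e\operatorname{Ent}F_e\le A'\operatorname{Ent}F$ for every $H\in\mathcal C(a,\gamma,\delta)$ and every $F$.

*Proof.* Normalize $\mathbb EF=1$. We use the variational inequality
$$\mathbb E[FK]\le\operatorname{Ent}F+\log\mathbb E\mathrm e^K.\tag{12}$$
Define $L$ by $\log L=2\mathrm e^{2ar}$, and put $x_e=(F_e-1)1\{F_e\le L\}$ and $k_e=(F_e-1)1\{F_e>L\}$. The function $s\log s-s+1$ is at most $(s-1)^2$, and at most $s\log s$ when $s\ge1$. So the sum to be bounded is at most $U_1+U_2$, where
$$U_1=\frac1\Delta\sum_e\mathbb Ex_e^2,\qquad U_2=\frac1\Delta\sum_e\mathbb E[F_e\log(1+k_e)].$$

Let $K_1=\frac1\Delta\sum_e(x_e-\mathbb Ex_e)$, so that $U_1=\mathbb E[FK_1]$. Each $x_e$ has oscillation at most $L$. By Lemma 5 and $\alpha_r\ge1$, for $0\le s\le\gamma/(2L)$ the function $H+sK_1$ belongs to $\mathcal C(a+1,\gamma/2,\delta)$ up to an additive constant. Apply (2) to $K_1$ under the tilted measure, obtaining $F^{(v)}$ by omitting the edges that contain $v$. The edge marginals of this measure are comparable to those of $\mu$, so the variance of $K_1$ under it is at most $CU_1$. Integrating twice gives $\log\mathbb E\mathrm e^{sK_1}\le Cs^2U_1$. By (12), $sU_1\le\operatorname{Ent}F+Cs^2U_1$. Taking $s$ to be a small constant gives $U_1\le C'\operatorname{Ent}F$.

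Let $K_2=\frac1\Delta\sum_e\log(1+k_e)$, so that $U_2=\mathbb E[FK_2]$. As in the proof of Finner's inequality [9], we integrate $\prod_e(1+k_e)^{1/\Delta}$ over one coordinate at a time, conditionally on the remaining ones. At most $\Delta$ factors involve $y_v$. By Hölder's inequality and the density bound, we obtain an upper bound on replacing each of their $k_e$ by $\mathrm e^a\int k_e\,dy_v$. After all coordinates are integrated,
$$\log\mathbb E\mathrm e^{K_2}\le\frac{\mathrm e^{ar}}\Delta\sum_e\int k_e\,d\lambda\le\frac{\mathrm e^{2ar}}\Delta\sum_e\mathbb Ek_e\le\frac{\mathrm e^{2ar}}{\log L}U_2=\frac{U_2}2 .$$
By (12), $U_2\le2\operatorname{Ent}F$. ∎

Lemma 10 applies to $\mu_t$ and its pinnings for every $t\in[0,1]$. Iterating Lemma 9 as before gives tensorization of entropy with constant $\mathrm e^{aA'+1}$. This completes the proof of Theorem 6.

## 6 The Approximation Algorithm

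In this section we estimate $Z$ by standard annealing. Suppose that $f$ is a constant multiple of $\mathrm e^H$, with $H$ as in Theorem 6.

**Algorithm 1: AnnealZ**

1. Set $\ell=\lceil C_1n/\varepsilon^2\rceil$.
2. Independently for $j=0,\dots,\ell-1$, run the Glauber dynamics for the density proportional to $f^{j/\ell}$ from a uniform point, for $\lceil C_2n\log(n/\varepsilon)\rceil$ steps. Call the result $Y_j$.
3. Return $\tilde Z=\prod_jf(Y_j)^{1/\ell}$.

**Theorem 11.** For suitable $C_1,C_2$ depending only on $r,a,\gamma$, we have $|\tilde Z/Z-1|\le\varepsilon$ with probability at least $3/4$. The expected running time is $O(\Delta n^2\varepsilon^{-2}\log(n/\varepsilon))$.

*Proof.* Let $F$ be the density of the current state with respect to $\mu_t$. By convexity, the chain rule for entropy, and Theorem 6,
$$\operatorname{Ent}\Big(\frac1n\sum_v\mathbb E[F\mid y_{-v}]\Big)\le\operatorname{Ent}F-\frac1n\sum_v\mathbb E\,d\big(F,\mathbb E[F\mid y_{-v}]\big)\le\Big(1-\frac1{Cn}\Big)\operatorname{Ent}F .$$
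Initially $\operatorname{Ent}F\le an$. By Pinsker's inequality, the chain is within $\varepsilon$ of $\mu_t$ after $O(n\log(n/\varepsilon))$ steps. For large $C_2$, we can thus couple the $Y_j$ with independent exact samples so that all agree with probability at least $9/10$.

For exact samples the means of the factors telescope, giving $\mathbb E\tilde Z=Z$. By (2), $\operatorname{Var}_{\mu_t}H\le Ca^2n$. For $\ell\ge n$ we have $0\le H/\ell\le a$, so each factor has relative variance $O(n/\ell^2)$. The product has relative variance $\mathrm e^{O(n/\ell)}-1$, which is at most $\varepsilon^2/10$ for large $C_1$. Chebyshev's inequality now gives the stated accuracy.

To resample $y_v$, propose a uniform $s$ and accept it with probability $\mathrm e^{-a}(f(s,y_{-v})/f(y))^t\in[\mathrm e^{-2a},1]$. Repeating until acceptance takes $O(\Delta)$ operations in expectation. ∎

## 7 From Maximum Cut to Integration

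This section shows that a failure of (6) leads to hardness, and ends with the proofs of Theorems 1 and 2. We reduce from the following problem: for some $\zeta>0$, it is NP-hard to estimate the maximum cut $\mathrm{mc}(\Gamma)$ of a cubic graph $\Gamma$ on $k$ vertices within $\zeta k$ [2].

Let $\alpha$ exceed the relevant threshold, $\alpha_r$ or $\beta_r$. Choose rationals $a<b$ strictly between the threshold and $\alpha$. Take $\phi,p,w$ from Lemma 5 violating (4) with $\kappa=1/a$, and identify $\phi$ with its multilinear extension. Let $\Psi(x)=a\phi(x)+\sum_i\mathsf h(x_i)$ on $[0,1]^r$, where $\mathsf h$ is the binary entropy in nats. Along the line $x_i=p_i+tw_ip_iq_i$, the second derivative of $\Psi$ at $t=0$ is
$$a\sum_{i\ne j}\mathbb E[\phi g_ig_j]-\sum_i\mathbb Eg_i^2>0 .$$

Thus $\Psi$ lies strictly below its concave envelope at the interior point $p$. Subtract from $\Psi$ an affine function supporting the envelope at $p$. The point $p$ is an average of maximizers of the difference without being one, so there are at least two maximizers. Up to a constant, the difference has the form
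$$\Theta(x)=a\phi(x)-\sum_i\mathrm{KL}(x_i\|\pi_i)$$
for some $\pi_i\in(0,1)$, where $\mathrm{KL}$ is the binary relative entropy.

Relabel so that the first coordinate is not constant on the set of maximizers, and let $s_0\pm\omega$ be its extreme values there. Put
$$\chi(s,t)=\chi_0-(s-s_0)(t-s_0),\qquad\chi_0=\max(s_0,1-s_0)^2 .$$
Then $0\le\chi\le1$ on $[0,1]^2$. For $\theta>0$, define
$$\mathcal F=\max_{(x^u)}\Big\{\sum_{u\in V(\Gamma)}\Theta(x^u)+\theta\sum_{uv\in E(\Gamma)}\chi(x_1^u,x_1^v)\Big\}.$$

**Lemma 12.** As $\theta\to0$, uniformly over cubic graphs $\Gamma$,
$$\mathcal F=k\max\Theta+\tfrac32k\theta(\chi_0-\omega^2)+2\theta\omega^2\,\mathrm{mc}(\Gamma)+k\cdot o(\theta).$$

*Proof.* For the lower bound, place the two extreme maximizers on the two sides of a maximum cut.

For the upper bound, let $\psi(x)$ be the distance from $x_1$ to $[s_0-\omega,s_0+\omega]$. Projecting every $x_1^u$ onto this interval changes the edge sum by at most $3\sum_u\psi(x^u)$. The edge sum is affine in each variable, so over the interval it is maximized at endpoints, that is, at a maximum cut. The error is therefore at most $k\max_x(\Theta(x)-\max\Theta+3\theta\psi(x))$. A point $x_\theta$ attaining this maximum has $\Theta(x_\theta)\ge\max\Theta-3\theta$. By compactness $\psi(x_\theta)\to0$, so the error is $k\cdot o(\theta)$. ∎

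**Lemma 13.** Fix $2\le j\le r$ and $\rho,\tau\in(0,1)$. For large $\Delta$ there is a linear, $j$-partite, $j$-uniform hypergraph with parts of size $N=\Delta^2$ and degrees at most $\rho\Delta$, with the following property. For all subsets $B_i$ of the parts, the number of edges in $B_1\times\dots\times B_j$ is within $\tau\Delta N$ of $\rho\Delta N\prod_i(|B_i|/N)$.

*Proof.* Draw $\lfloor(1-\tau/4)\rho\Delta N\rfloor$ independent uniform edges. By Hoeffding's inequality, a given count deviates from its mean by more than $\tau\Delta N/4$ with probability at most $2\mathrm e^{-\tau^2\Delta N/8}$. There are only $2^{jN}$ counts.

Delete every edge that contains a vertex of degree above $\rho\Delta$ or shares two vertices with another edge. For a given edge, the first event has probability $O(1/\Delta)$ by Chebyshev's inequality, and the second has probability at most $j^2\Delta/N$. With probability tending to one, no count deviates and at most $\tau\Delta N/4$ edges are deleted. ∎

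We can now assemble the main results.

**Proof of Theorems 1 and 2.** For part (a), put $\phi_e=\log(\Phi_e/\inf\Phi_e)$. Apply Lemma 5 to each $\Delta\phi_e/\alpha$ and sum over the edges. Under (R) this gives $H\in\mathcal C(\alpha,1-\alpha/\alpha_r,\delta)$, and under (L) it gives $H\in\mathcal C(r\alpha,1-\alpha/\beta_r,\delta)$. The claims follow from Theorem 6, and from Theorem 11 and its proof.

For part (b), take $\theta\le(b-a)/3$. Replace each vertex of $\Gamma$ by a copy of the hypergraph of Lemma 13 with $j=r$ and $\rho=a/b$. For each edge of $\Gamma$, join the first parts of the two copies by the graph of Lemma 13 with $j=2$ and $\rho=\theta/b$. The result is linear, has degrees at most $\Delta$, and has $n=rkN$ vertices. The gadgets have constant size, so the construction takes deterministic polynomial time.

For $v$ in an $i$th part, put $\xi_v=1\{y_v\le\pi_i\}$. Give the two kinds of edges the potentials
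$$1+\frac b\Delta\phi(\xi_e)\qquad\text{and}\qquad1+\frac b\Delta\chi(\xi_e).$$
These satisfy the relevant condition, (R) or (L). Let $x_i^u$ be the fraction of ones in part $i$ of copy $u$. By Lemma 13,
$$\log f=N\Big(a\sum_u\phi(x^u)+\theta\sum_{uv\in E(\Gamma)}\chi(x_1^u,x_1^v)\Big)+O\big((\tau+1/\Delta)kN\big).$$
There are $(N+1)^{rk}$ choices of the fractions. Each has Lebesgue measure $\exp(-N\sum_{u,i}\mathrm{KL}(x_i^u\|\pi_i))$, up to a factor $(N+1)^{rk}$. Since $\Theta$ and $\chi$ are uniformly continuous, for all large $\Delta$ we obtain
$$|\log Z-N\mathcal F|\le C\tau kN,\tag{13}$$
where $C$ depends only on $r$ and $\alpha$.

Next we smooth the potentials. Replace each indicator $1\{y\le\pi_i\}$ by a $[0,1]$-valued, continuously differentiable, piecewise cubic function with rational data. Choose it to have derivative $O(1/\tau)$ and to differ from the indicator on a set of length at most $\tau$. Doing this at one vertex changes $f$ by a factor in $[\mathrm e^{-b},\mathrm e^b]$, on an event of $\mu$-probability at most $\mathrm e^b\tau$. So it changes $\log Z$ by $O(\tau)$. Also replace $s_0$ by a rational within $\tau$ of it, which changes $\chi$ by $O(\tau)$. Inequality (13) persists with a larger $C$, and for large $\Delta$ both potentials have gradient norm at most one.

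By (13) and Lemma 12, an approximation of $Z$ within a factor $\mathrm e^{cn}$ determines $\mathrm{mc}(\Gamma)$ up to an error of
$$k\,\frac{o(\theta)+C\tau+rc}{2\theta\omega^2}.$$
Choosing first $\theta$, and then $\tau$ and $c$, sufficiently small makes this less than $\zeta k$. ∎
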